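\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\Ball}{\mathbb{B}}
\DeclareMathOperator{\dist}{dist}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Optimal Width of Sigmoidal Multi-Layer Perceptrons\\ for Approximating Compact Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chu and Kuo showed that every compact set in $[0,1]^d$ is within Hausdorff distance $\eps$ of the decision set of a sigmoidal network with two hidden layers. In the worst case their construction uses order $\eps^{-d}$ units, as does classical function approximation. We show that for $d\ge2$ one hidden layer of width $O(\eps^{-d}/\log(1/\eps))$ suffices. This order is optimal among networks that still work when the sigmoid is evaluated with polynomially many bits. More generally, we determine the optimal order as a function of the covering number $M$ of the boundary. If $M\le\eps^{-s}$ with $s<d$, the order is $M$, and the decision set can be made to contain the target. For analytic boundaries this stronger guarantee costs $\Theta(\log^{d-1}(1/\eps))$ units. The lower bounds for the stronger guarantee make no assumption on weights or precision.
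\end{abstract}

\section{Introduction}

A multi-layer perceptron (MLP) used as a classifier describes a set, namely the region where its output exceeds a threshold. The Universal Approximation Theorem \cite{Cyb} implies that any compact set can be approximated in this way by a finite sum
\begin{equation}\label{eq:net}
G(x)=\sum_{j=1}^N\alpha_j\,\sigma(w_j^\top x+\theta_j),\qquad \sigma(t)=\frac1{1+e^{-t}}.
\end{equation}
It does not say how the width $N$ depends on the set and on the accuracy.

Chu and Kuo \cite[Theorems 6.1 and 7.2]{CK} gave a geometric construction, motivated by tropical geometry. They cover a compact target $C$ by balls, replace the balls by polytopes, and assign a steep sigmoid to each facet. The decision set is within Hausdorff distance $\eps$ of $C$, and errors are confined to thin bands. For nonconvex targets they need a second hidden layer to form the union. The number of units is of order $\eps^{-d}$ in the worst case, and no lower bound is given.

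In this work we remove the second hidden layer and find the optimal width. For targets whose boundary is covered by $M$ balls of radius $\eps$, it is of order
\begin{equation}\label{eq:informal}
\frac{M\,\log(2+\eps^{-d}/M)}{\log(1/\eps)}.
\end{equation}
Theorem~\ref{thm:main} is the precise statement. The table lists two special cases, together with our results for smooth boundaries. ``Enclosure'' means that the decision set contains $C$ and lies in its $\eps$-neighbourhood. The third column is the width obtained from Mhaskar's theorems \cite{Mha} by approximating a function, of the corresponding regularity, that cuts out $C$.

\begin{center}\small
\begin{tabular}{lllll}
\toprule
Targets & Guarantee & From \cite{Mha} & This paper & Lower bound\\
\midrule
all compact sets & Hausdorff & $\eps^{-d}$ & $\eps^{-d}/\log(1/\eps)$ & matching\\
$M\le\eps^{-s}$, $s<d$ & enclosure & $\eps^{-d}$ & $M$ & matching\\
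analytic boundary & enclosure & $\log^d(1/\eps)$ & $\log^{d-1}(1/\eps)$ & matching\\
$C^\beta$ boundary, $\beta\ge1$ & enclosure & $\eps^{-d/\beta}$ & $\eps^{-(d-1)/\beta}$ & up to $\log(1/\eps)$\\
\bottomrule
\end{tabular}
\end{center}
All four lower bounds allow arbitrary real weights. The first assumes that the classifier tolerates an error $\exp(-\eps^{-O(1)})$ in the sigmoid. For the two-layer architecture of \cite{CK}, we also show that \eqref{eq:informal} is the optimal number of polynomially bounded weights for an enclosure with a constant margin.

\paragraph{Related work.}
Shallow logistic networks approximate functions of smoothness $r$ at the rate $N^{-r/d}$ \cite{Mha}; see \cite{FW} for a recent version with prescribed features. The lower bound of Maiorov and Meir \cite{MM} leaves room for a logarithmic gain. Such gains are known for deeper ReLU networks \cite{Yar,SYZ,Nag}. Nagler and Langer \cite{NL} observe that the gain is lost when one asks for uniformity over all domains with a given small covering number, and the same effect appears in \eqref{eq:informal}. Petersen and Voigtlaender \cite{PV} obtain the exponent $(d-1)/\beta$ for approximating indicator functions in the mean, by ReLU networks whose depth grows with $\beta$. Sung \cite{Sung} separates compact sets with two hidden layers, without optimizing the size. We know of no earlier logarithmic gain for arbitrary compact sets with one hidden layer.

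Several of our tools are classical. Passing between tropical polynomials and exponential sums is the dequantization behind Viro's patchworking \cite{Viro}; for its role in neural networks see \cite{ZNL,CGP,BLM}. Keeping only a net of prototypes is standard in nearest-neighbour condensation \cite{GKN}. Saving a logarithm by storing each short pattern once is Lupanov's idea \cite{Lup}, and a similar cache is used in \cite{Yar}. The lower bounds count sign patterns, following Bartlett and Williamson \cite{BW} and Goldberg and Jerrum \cite{GJ}.

The main new step is a way to look up a stored pattern without a second layer. We encode the name of the pattern in a small displacement of the input point, and $d+1$ ridge functions check that the names agree.

Section~\ref{sec:setting} fixes the setting and states the main theorem. Section~\ref{sec:trop} relates sigmoids to tropical rational functions, and Section~\ref{sec:oned} builds gates in one dimension. Section~\ref{sec:thin} treats regions with small boundary and Section~\ref{sec:general} treats general regions. Section~\ref{sec:lower} proves the lower bounds, Section~\ref{sec:smooth} turns to smooth boundaries, and Section~\ref{sec:conc} discusses limitations.

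\section{Approximation of Sets by Sigmoidal MLPs}\label{sec:setting}

Fix $d\ge2$ and put $K=[0,1]^d$ and $W=[-2,3]^d$. A \emph{target} is a nonempty compact set $C\subset K$, and $\partial C$ is its boundary in $\R^d$. We write $\Ball(x,r)$ for a closed Euclidean ball, $\Nb_r(A)=\{x:\dist(x,A)\le r\}$, and $d_{\mathrm H}$ for the Hausdorff distance. Throughout, $\eps>0$ is sufficiently small. This smallness and the constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $d$ unless stated otherwise. A \emph{network} of width $N$ is a sum \eqref{eq:net}, and $\|\alpha\|_1=\sum_j|\alpha_j|$. Decision sets are taken in all of $\R^d$.

\begin{definition}[Guarantees]\label{def:guar}
Let $G$ be a network and $C$ a target.
\begin{enumerate}[label=(\roman*)]
\item $G$ \emph{$\eps$-approximates} $C$ if $d_{\mathrm H}(\{G\ge0\},C)\le\eps$. It does so \emph{at precision $B$} if $d_{\mathrm H}(\{G\ge\tau\},C)\le\eps$ whenever $|\tau|\le2^{-B}\|\alpha\|_1$.
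\item $G$ has \emph{band $\rho$} if $\1\{G\ge0\}=\1_C$ outside $\Nb_\rho(\partial C)$.
\item $G$ \emph{$\eps$-encloses} $C$ if $C\subset\{G\ge0\}\subset\Nb_\eps(C)$.
\end{enumerate}
\end{definition}

Precision $B$ means that the guarantee survives an error $2^{-B}$ in each sigmoid, so it becomes weaker as $B$ grows. An $\eps$-enclosure is an $\eps$-approximation with band $\eps$.

Put $n=\lceil2\sqrt d/\eps\rceil$ and $[n]=\{0,\dots,n-1\}$. The \emph{cells} $Q_k=(k+[0,1]^d)/n$, $k\in\Z^d$, have diameter at most $\eps/2$. For an integer $1\le M\le n^d$, let $\Cl(M,\eps)$ be the class of targets whose boundary can be covered by $M$ balls of radius $\eps$. Thus $\Cl(n^d,\eps)$ contains every target. Define
\[
\Lambda=\Lambda(M,\eps)=\frac{M\log(2n^d/M)}{\log n}.
\]
This has the order \eqref{eq:informal}, and $1\le\Lambda\le(d+1)M$.

\begin{theorem}[Main theorem]\label{thm:main}
Let $d\ge2$ and $1\le M\le n^d$.
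\begin{enumerate}[label=\textnormal{(\alph*)}]
\item Every $C\in\Cl(M,\eps)$ is $\eps$-approximated at precision $\eps^{-3}$ by a network of width $O(\Lambda)$. The network has band $\eps$ if $M<n^{d-1/8}$, and band $\max\{\eps,\Lambda^{-1/d}\}$ otherwise.
\item For every $B\ge2$, some $C\in\Cl(M,\eps)$ requires width $\gtrsim\Lambda\log n/\log(Bn)$ to be $\eps$-approximated at precision $B$.
\item Every $C\in\Cl(M,\eps)$ is $\eps$-enclosed by a network of width at most $(5^d+9^d)M+2d$.
\item For some $C\in\Cl(M,\eps)$, every network with band $\eps$ has width $\gtrsim\Lambda$.
\end{enumerate}
\end{theorem}

By (a) and (b), for each fixed $A\ge3$ the optimal width at precision $\eps^{-A}$ is $\Theta(\Lambda)$. For the class of all targets this is $\Theta(\eps^{-d}/\log(1/\eps))$, attained with band $O(\eps\log^{1/d}(1/\eps))$. By (c) and (d), the optimal width of an enclosure is $\Theta(M)$ when $M\le\eps^{-s}$ for a fixed $s<d$.

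We record two tools. The first lets us work on the window $W$.

\begin{lemma}\label{lem:guard}
Let $G$ be a network and $\gamma>0$. Suppose that $G\le-\gamma$ on $W\setminus\Nb_\eps(C)$, and that $G\ge\gamma$ on a set $Y\subset K$ with $C\subset\Nb_\eps(Y)$. Adding $2d$ units gives a network $G'$ with
\[
Y\subset\{G'\ge\tau\}\subset\Nb_\eps(C)\qquad\text{for }|\tau|\le\gamma/2.
\]
It $\eps$-approximates $C$ at precision $\log_2(\|\alpha\|_1/\gamma)+O(1)$, where $\alpha$ denotes the output weights of $G$.
\end{lemma}

\begin{proof}
Let $a=\|\alpha\|_1\ge\gamma$ and $\mu=\log(16da/\gamma)$, and set
\[
G'(x)=G(x)-4a\sum_{l=1}^d\bigl[\sigma(\mu(x_l-3))+\sigma(\mu(-2-x_l))\bigr].
\]
Then $G'\le G$ everywhere. On $K$ we have $G-G'\le8dae^{-\mu}=\gamma/2$. Outside $W$ one of the new sigmoids exceeds $1/2$, so $G'\le a-2a\le-\gamma$. The output weights of $G'$ have norm $(8d+1)a$.
\end{proof}

The second tool is Mhaskar's rate for Lipschitz functions, with a bound on the output weights. It uses the estimate
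\begin{equation}\label{eq:tail}
|e^b\sigma(t-b)-e^t|\le e^{2t-b}\qquad(t,b\in\R),
\end{equation}
which follows from $e^s-\sigma(s)=e^{2s}/(1+e^s)$.

\begin{lemma}\label{lem:jackson}
Let $f:W\to[0,d+1]$ be $L$-Lipschitz, with $L\ge1$. There is a network $H$ of width $O(L^d)$ with $\|\alpha\|_1\le e^{O(L)}$ and $|H-f|\le1/8$ on $W$.
\end{lemma}

\begin{proof}
By Jackson's theorem \cite{Tim}, an $O(L)$-Lipschitz function on a fixed box is within $O(L/k)$ of a polynomial of degree at most $k$ in each variable. Apply this to $u\mapsto f(\log u_1,\dots,\log u_d)$ on $[e^{-2},e^3]^d$. For some $k=O(L)$ we get a sum $\sum_{v\in\{0,\dots,k\}^d}c_ve^{v^\top x}$ within $1/16$ of $f$ on $W$. The polynomial is bounded by $d+2$ on the box, so its tensor Chebyshev coefficients are $O(1)$, and hence $\sum|c_v|\le e^{O(k)}$. Put $H(x)=\sum_vc_ve^b\sigma(v^\top x-b)$. By \eqref{eq:tail} the additional error is at most $e^{6dk-b}\sum|c_v|$, which is below $1/16$ for some $b=O(k)$.
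\end{proof}

\section{Tropical Geometry of the Logistic Tail}\label{sec:trop}

A \emph{tropical polynomial} with real exponents is a maximum of finitely many affine functions. A \emph{tropical rational function} is a difference of two of these. One hidden layer reproduces the sign of such a difference, with one unit for each monomial.

\begin{lemma}\label{lem:trop}
Let $Z^+,Z^-$ be disjoint nonempty index sets with $N$ elements in total, and let $\ell_z$ be affine functions that are nonpositive on $W$. Put $U=\max_{Z^+}\ell_z$ and $V=\max_{Z^-}\ell_z$. For $\zeta>0$ let $\kappa=\zeta^{-1}\log(4N)$ and
\[
G=\sum_{z\in Z^+}\sigma(\kappa\ell_z)-\sum_{z\in Z^-}\sigma(\kappa\ell_z).
\]
At each point of $W$ where $|U-V|\ge\zeta$, the network $G$ has the sign of $U-V$, and $|G|\ge\frac14e^{\kappa\max\{U,V\}}$.
\end{lemma}

\begin{proof}
For $t\le0$ we have $e^t/2\le\sigma(t)\le e^t$. If $U\ge V+\zeta$, then $G\ge e^{\kappa U}(\frac12-Ne^{-\kappa\zeta})=\frac14e^{\kappa U}$. The other case is symmetric.
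\end{proof}

We will use the monomials
\begin{equation}\label{eq:ell}
\ell_z(x)=2z^\top x-|z|^2-9d=|x|^2-|x-z|^2-9d,\qquad z\in\R^d.
\end{equation}
Among finitely many of them, the largest at $x$ are those whose site $z$ is nearest to $x$. If $z\in[-1,2]^d$, then $-25d\le\ell_z\le0$ on $W$.

\section{A One-Dimensional Warm-Up: Interval Gates}\label{sec:oned}

Fix the confidence tolerance $\eta=1/(4(d+1))$.

\begin{lemma}\label{lem:gate}
Let $X\subset\R$ be a union of $q$ compact intervals, which may be points, and let $\delta>0$. There is a univariate network $g_X$ of width at most $2q$, with output weights $\pm1$ and slope $O(1/\delta)$, such that
\[
0\le g_X\le1\ \text{ on }\R,\qquad g_X\ge1-\eta\ \text{ on }X,\qquad g_X(s)\le\eta\ \text{ if }\dist(s,X)\ge\delta.
\]
\end{lemma}

\begin{proof}
Let $[a_i,b_i]$ be the components of $X+[-\delta/2,\delta/2]$, and let $\kappa=(2/\delta)\log(2/\eta)$. Let $\xi$ be a random variable with distribution function $\sigma$, and put
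\[
g_X(s)=\sum_i\bigl[\sigma(\kappa(s-a_i))-\sigma(\kappa(s-b_i))\bigr]
=\mathbb P\Bigl(s-\xi/\kappa\in\bigcup_i[a_i,b_i)\Bigr).
\]
The claims follow because $\mathbb P(|\xi|/\kappa\ge\delta/2)\le2e^{-\kappa\delta/2}=\eta$.
\end{proof}

\section{Regions with Small Boundary}\label{sec:thin}

We place positive sites on $\partial C$ and negative sites at distance $\eps$ from $C$. The interior of $C$ needs no units.

\begin{theorem}\label{thm:enclose}
Every $C\in\Cl(M,\eps)$ is $\eps$-enclosed by a network of width at most $(5^d+9^d)M+2d$ that also $\eps$-approximates $C$ at precision $\eps^{-3}$.
\end{theorem}

\begin{proof}
\textbf{Step 1: sites.}
Let $S^+=\partial C$ and $S^-=\{x:\dist(x,C)=\eps\}$. These sets are nonempty and at distance at least $\eps$ from each other. Let $Z^\pm$ be a maximal subset of $S^\pm$ with pairwise distances greater than $\eps/2$. Every point of $S^\pm$ is then within $\eps/2$ of $Z^\pm$. The set $S^+$ is covered by $M$ balls of radius $\eps$, and $S^-$ by $M$ balls of radius $2\eps$. Comparing volumes gives $|Z^+|\le5^dM$ and $|Z^-|\le9^dM$.

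\textbf{Step 2: the tropical margin.}
With the monomials \eqref{eq:ell},
\[
U(x)-V(x)=\dist(x,Z^-)^2-\dist(x,Z^+)^2.
\]
Let $x\in C$, and let $z\in Z^-$ be nearest to $x$. The segment from $x$ to $z$ meets $S^+$ at a point $y$, and $|y-z|\ge\eps$. Therefore
\[
\dist(x,Z^+)\le|x-y|+\eps/2\le|x-z|-\eps/2,
\]
and $U(x)-V(x)\ge\eps^2/4$. If instead $\dist(x,C)\ge\eps$, the segment from $x$ to a nearest point of $Z^+$ meets $S^-$. The same argument gives $U(x)-V(x)\le-\eps^2/4$.

\textbf{Step 3: the network.}
Apply Lemma~\ref{lem:trop} with $\zeta=\eps^2/4$, so that $\kappa=O(\eps^{-2}\log(1/\eps))$. With $\gamma=\frac14e^{-25d\kappa}$, we get $G\ge\gamma$ on $C$ and $G\le-\gamma$ on $W\setminus\Nb_\eps(C)$. Lemma~\ref{lem:guard} with $Y=C$ gives the enclosure, at precision $O(\kappa)\le\eps^{-3}$.
\end{proof}

This proves Theorem~\ref{thm:main}(c). It also proves (a) for $M<n^{d-1/8}$, since then $\Lambda\ge M/8$.

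\section{General Compact Regions}\label{sec:general}

When $M$ is close to $n^d$, we cannot afford a unit for each boundary cell. For $C\in\Cl(M,\eps)$ let
\[
E=\{k\in[n]^d:Q_k\cap C\ne\emptyset\}.
\]
Write $k=(i,j)$, where $j\in[n]^{d-1}$ is the \emph{row} and $i\in[n]$ is the position in the row. Call $(i,j)$ a \emph{jump} if $\1_E(i,j)\ne\1_E(i-1,j)$, where $\1_E(-1,j)=0$. At a jump, the connected set $Q_{(i-1,j)}\cup Q_{(i,j)}$ meets both $C$ and its complement, so it meets $\partial C$. A ball of radius $\eps$ meets $O(1)$ cells. Hence there are $O(M)$ jumps.

\subsection*{A dictionary of patterns}

The next lemma is a version of Lupanov's decomposition \cite{Lup} that takes the number of jumps into account.

\begin{lemma}\label{lem:dict}
If $M\ge n^{d-1/8}$, there are nonempty sets $P_t\subset[n]$ and $R_t\subset[n]^{d-1}$, $1\le t\le T$, with
\[
E=\bigcup_{t=1}^TP_t\times R_t,\qquad n^{d-2}\sum_t|P_t|+\sum_t|R_t|\lesssim\Lambda.
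\]
\end{lemma}

\begin{proof}
Put
\[
p=\frac M{n^d},\qquad m=\Bigl\lfloor\frac{\log n}{4\log(2e/p)}\Bigr\rfloor,\qquad L=\lceil m/p\rceil.
\]
Since $n^{-1/8}\le p\le1$ and $n$ is large, we have $m\ge1$, $M/m\asymp\Lambda$, and $m\le L\le2m/p\le n^{1/8}\log n\le n$.

Cut each row just before every multiple of $L$ and just before every $m$-th jump of that row. Each piece has length at most $L$ and contains at most $m$ jumps. The number of pieces is at most
\[
n^{d-1}\lceil n/L\rceil+O(M/m)\lesssim M/m\lesssim\Lambda.
\]
The \emph{pattern} of a piece $I$ of row $j$ is the set $\{i\in I:(i,j)\in E\}$. Let $P_1,\dots,P_T$ be the distinct nonempty patterns, and let $R_t$ be the set of rows having a piece with pattern $P_t$. Then $E=\bigcup_tP_t\times R_t$, and $\sum_t|R_t|$ is at most the number of pieces.

A pattern is determined by the first position of its piece, the length of the piece, the value of $\1_E$ at the first position, and the positions of the jumps. Hence
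\[
T\le2nL\sum_{r\le m}\binom Lr\le2nL\,(eL/m)^m\le2nL\,(2e/p)^m\le2n^{5/4}L.
\]
Thus $n^{d-2}\sum_t|P_t|\le n^{d-2}TL\le2n^{d-1/2}\log^2n$. This is $O(\Lambda)$, because $\Lambda\gtrsim n^{d-1/8}/\log n$.
\end{proof}

\subsection*{Looking up a pattern with one hidden layer}

The idea is easiest to see in the plane, scaled so that the cells are unit squares. Give the pattern $P_t$ a small offset $o_t$, different for different $t$. Draw the vertical lines $y_1=i+o_t$ for $i\in P_t$, the horizontal lines $y_2=j+o_t$ for $j\in R_t$, and the diagonals $y_2-y_1\in\Z$. A vertical line and a horizontal line cross on a diagonal exactly when they have the same offset. So the triple points lie in exactly the cells of $E$, and one horizontal line switches on a whole pattern. Triple points can be detected by counting satisfied constraints, as \cite{CK} does for a single polytope.

\begin{theorem}\label{thm:dense}
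If $M\ge n^{d-1/8}$, every $C\in\Cl(M,\eps)$ is $\eps$-approximated at precision $O(1/\eps)$ by a network of width $O(\Lambda)$ with band $\max\{\eps,\Lambda^{-1/d}\}$.
\end{theorem}

\begin{proof}
Take $P_t,R_t$ from Lemma~\ref{lem:dict} and use the coordinates $y=nx$. Put
\[
\phi(y)=\sum_{l=2}^d(2n)^{l-2}y_l,\qquad s_0=\phi(1,\dots,1),\qquad\delta=\frac1{8s_0T}.
\]
Since $\phi$ ignores the first coordinate, we also apply it to rows $j=(j_2,\dots,j_d)$.

\textbf{Step 1: tests and witnesses.}
Define the finite sets
\[
X_0=\{-n,\dots,n\},\qquad
X_1=\bigcup_t\{i+4\delta t:i\in P_t\},\qquad
X_2=\bigcup_t\Bigl\{\phi(j)+\frac t{2T}:j\in R_t\Bigr\}.
\]
Consider the $d+1$ tests
\begin{equation}\label{eq:tests}
y_1\in X_1,\qquad\phi(y)\in X_2,\qquad y_l-y_1\in X_0\quad(2\le l\le d).
\end{equation}
Call $x$ a \emph{witness} if $y=k+4\delta t\,(1,\dots,1)$ for some $t$ and some $k\in P_t\times R_t$. A witness passes all tests, because $4\delta ts_0=t/(2T)$. It lies in $Q_k$, because $0<4\delta t\le1/2$. So every cell $Q_k$ with $k\in E$ contains a witness.

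\textbf{Step 2: no false matches.}
Suppose that each of the $d+1$ linear forms in \eqref{eq:tests} is at distance less than $\delta$ from its set. We claim that $x\in Q_k$ for some $k\in E$.

The first test gives $t$ and $k_1\in P_t$ with $|y_1-k_1-4\delta t|<\delta$. The last $d-1$ tests then give integers $k_l$ with
\begin{equation}\label{eq:near}
|k_l-k_1|\le n,\qquad|y_l-k_l-4\delta t|<2\delta\qquad(1\le l\le d).
\end{equation}
So $\phi(y)$ is within $2s_0\delta$ of $\phi(k)+t/(2T)$. By the second test it is also within $\delta$ of $\phi(j)+t'/(2T)$, for some $t'$ and $j\in R_{t'}$. These two numbers belong to $\frac1{2T}\Z$ and differ by at most $3s_0\delta<\frac1{2T}$. Hence they are equal.

Comparing fractional parts gives $t=t'$, and therefore $\sum_{l\ge2}(2n)^{l-2}(k_l-j_l)=0$. Since $|k_l-j_l|<2n$, repeated reduction modulo $2n$ gives $k_l=j_l$ for all $l\ge2$. Thus $k\in P_t\times R_t\subset E$. Finally, \eqref{eq:near} and $4\delta\le4\delta t\le1/2$ give $0<y_l-k_l<1$ for every $l$. This proves the claim.

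\textbf{Step 3: counting the tests.}
With the gates of Lemma~\ref{lem:gate} at tolerance $\delta$, let
\[
F(x)=g_{X_1}(y_1)+g_{X_2}(\phi(y))+\sum_{l=2}^dg_{X_0}(y_l-y_1)-\Bigl(d+\frac12\Bigr).
\]
The constant costs one unit with $w=0$. So $F$ is a network of width
\[
O\Bigl(n+\sum_t|P_t|+\sum_t|R_t|\Bigr)=O(\Lambda).
\]
At a witness all $d+1$ gates are at least $1-\eta$. Outside $\Nb_\eps(C)$, Step 2 shows that some gate is at most $\eta$. Consequently
\begin{equation}\label{eq:F}
F\ge\tfrac14\ \text{ at witnesses},\qquad F\le-\tfrac14\ \text{ on }\R^d\setminus\Nb_\eps(C),\qquad F\ge-d-\tfrac12\ \text{ on }\R^d.
\end{equation}
In particular, $F$ already $\eps$-approximates $C$.

\textbf{Step 4: filling the interior.}
Let $\rho=\Lambda^{-1/d}\le1$ and
\[
f(x)=(d+1)\min\{1,\dist(x,\R^d\setminus C)/\rho\}.
\]
Lemma~\ref{lem:jackson} gives a network $H$ of width $O(\rho^{-d})=O(\Lambda)$ with $|H-f|\le1/8$ on $W$. Let $Y$ consist of the witnesses and of the points of $C$ at distance at least $\rho$ from $\partial C$. By \eqref{eq:F}, the network $F+H$ is at least $1/8$ on $Y$ and at most $-1/8$ on $W\setminus\Nb_\eps(C)$. Its output weights have norm $O(\Lambda)+e^{O(1/\rho)}\le e^{O(n)}$. Lemma~\ref{lem:guard} completes the proof.
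\end{proof}

Theorem~\ref{thm:main}(a) is now proved for all $M$.

\subsection*{Enclosures with two hidden layers}

In the architecture of \cite{CK}, the same dictionary gives an enclosure with a constant margin.

\begin{theorem}\label{thm:two}
For every $C\in\Cl(M,\eps)$ there is a logistic MLP $\Phi$ with two hidden layers and $O(\Lambda)$ nonzero weights and biases, each of size $O(1/\eps)$, such that
\begin{equation}\label{eq:margin}
\Phi\ge\tfrac34\ \text{ on }C,\qquad\Phi\le\tfrac14\ \text{ on }\R^d\setminus\Nb_\eps(C).
\end{equation}
\end{theorem}

\begin{proof}
In the coordinates $y=nx$, we first write $\bigcup_{k\in E}Q_k$ as a union of products $X_{r,1}\times\dots\times X_{r,d}$, $1\le r\le q$, whose factors consist of $O(\Lambda)$ intervals in total. If $M<n^{d-1/8}$, take the maximal runs of cells of $E$ in each row. Each run is a box that starts at a jump, so there are $O(M)=O(\Lambda)$ runs. Otherwise, split each $P_t\times R_t$ according to its last $d-2$ coordinates and discard the empty parts. The number of intervals is then $O(n^{d-2}\sum|P_t|+\sum|R_t|)=O(\Lambda)$.

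Use Lemma~\ref{lem:gate} with $\delta=1/2$, and put
\[
J_r(x)=\sum_{l=1}^dg_{X_{r,l}}(y_l)-\Bigl(d-\frac12\Bigr),\qquad\Phi=\sum_{r=1}^q\sigma(\lambda J_r),\qquad\lambda=4\log(4q).
\]
If $x\in C$, then some $J_r(x)\ge1/4$, so $\Phi(x)\ge3/4$. If $x\notin\Nb_\eps(C)$, then for every $r$ some $y_l$ is at distance at least $1/2$ from $X_{r,l}$. Indeed, otherwise $x$ would be within $\eps/4$ of a cell that meets $C$. So every $J_r(x)\le-1/4$, and $\Phi(x)\le qe^{-\lambda/4}=1/4$. Each first-layer unit has $O(1)$ nonzero parameters and feeds one second-layer unit, which gives the count.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

We use two facts from real algebraic geometry \cite[Chapters 5, 7 and 11]{BPR}. A \emph{sign class} of a finite family of real polynomials is the set on which their vector of signs takes a given value. Let $s,\Delta,\nu\ge1$.
\begin{enumerate}[label=(F\arabic*)]
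\item The sign classes of $s$ polynomials of degree at most $\Delta$ on $\R^\nu$ have at most $(10s\Delta)^\nu$ connected components in total.
\item (Collins projection.) Let $\mathcal P$ be a family of $s$ polynomials of degree at most $\Delta$ on $\R^\nu\times\R$. There is a family $\mathcal P'$ on $\R^\nu$, whose size and degrees are at most $(2s\Delta)^c$ for an absolute constant $c$, with the following property. If $S$ is a connected semialgebraic subset of a sign class of $\mathcal P'$, then $S\times\R$ splits into finitely many connected semialgebraic sets, each of which projects onto $S$ and lies in a sign class of $\mathcal P$.
\end{enumerate}

\begin{lemma}[cf.\ \cite{BW}]\label{lem:grid}
For integers $D\ge2$ and $N\ge1$, the classifiers $\1\{G\ge0\}$ of width at most $N$ have at most $(ND)^{O(N)}$ distinct restrictions to $K\cap D^{-1}\Z^d$.
\end{lemma}

\begin{proof}
Put $u_{jl}=e^{-w_{jl}/D}$ and $v_j=e^{-\theta_j}$. For $k\in\{0,\dots,D\}^d$,
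\[
G(k/D)=\sum_j\frac{\alpha_j}{1+v_j\prod_lu_{jl}^{k_l}}.
\]
The denominators are positive. So $G(k/D)$ has the sign of a polynomial of degree $O(ND)$ in the $(d+2)N$ variables $\alpha,u,v$. Apply (F1) to these $(D+1)^d$ polynomials.
\end{proof}

The decision set of a Hausdorff approximation may avoid any given grid. We therefore also need a count that ranges over all inputs.

\begin{lemma}\label{lem:fibre}
Let $\mathcal P$ be a family of $s$ polynomials of degree at most $\Delta$ on $\R^\nu\times\R^d$. Let $\Sigma_{\mathcal P}(\vartheta)$ be the set of sign vectors that $\mathcal P$ takes on $\{\vartheta\}\times\R^d$. Then $\Sigma_{\mathcal P}$ takes at most $(2s\Delta)^{O(\nu)}$ values.
\end{lemma}

\begin{proof}
Apply (F2) $d$ times. This gives a family $\mathcal P_0$ on $\R^\nu$ with size and degrees $(2s\Delta)^{O(1)}$. Let $S$ be a connected component of one of its sign classes. By induction, $S\times\R^d$ splits into sets that project onto $S$ and lie in sign classes of $\mathcal P$. So $\Sigma_{\mathcal P}$ is constant on $S$. Now apply (F1) to $\mathcal P_0$.
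\end{proof}

\paragraph{A hard family.}
If $M<5^d$, then $\Lambda=O(1)$, and the lower bounds only say that the network is not empty. So assume $M\ge5^d$. Let
\[
D=\lfloor1/(10\eps)\rfloor,\qquad\Gamma=D^{-1}\Z^d\cap[\tfrac14,\tfrac34]^d,\qquad m=\min\{\lfloor M/5^d\rfloor,\lfloor|\Gamma|/2\rfloor\}.
\]
Then $|\Gamma|\asymp n^d$ and $m\asymp M$. For each $m$-element set $S\subset\Gamma$ put $C_S=\bigcup_{z\in S}\Ball(z,2\eps)$. A ball of radius $2\eps$ is covered by $5^d$ balls of radius $\eps$, so $C_S\in\Cl(M,\eps)$. Since $|\Gamma|/m\ge2$ and $|\Gamma|/m\asymp n^d/M$,
\begin{equation}\label{eq:count}
\log\binom{|\Gamma|}m\ge m\log\frac{|\Gamma|}m\gtrsim\Lambda\log n.
\end{equation}
In the proofs below we may assume $N\le n^d$, because $\Lambda\lesssim n^d$.

\begin{proof}[Proof of Theorem~\ref{thm:main}\textnormal{(d)}]
Suppose that each $C_S$ has a network of width at most $N$ with band $\eps$. Every point of $\Gamma$ is at distance at least $2\eps$ from $\partial C_S$, so the classifier equals $\1_S$ on $\Gamma$. Lemma~\ref{lem:grid} and \eqref{eq:count} give $N\log(ND)\gtrsim\Lambda\log n$. Hence $N\gtrsim\Lambda$.
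\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}\textnormal{(b)}]
Suppose that each $C_S$ is $\eps$-approximated at precision $B$ by a network of width $N$.

\textbf{Step 1: a piecewise polynomial activation.}
A function that is holomorphic and bounded by $1$ in the Bernstein ellipse with parameter $\varrho>1$ is, on $[-1,1]$, within $2\varrho^{-k}/(\varrho-1)$ of a polynomial of degree $k$ \cite[Theorem 8.2]{Tre}. The logistic function is holomorphic and bounded by $1$ for $|\operatorname{Im}t|<\pi/2$. So the estimate applies to $t\mapsto\sigma(Bt)$ with $\varrho=1+1/B$. For $k=\lceil3B^2\rceil$ the error is at most $2B\,2^{-3B}\le2^{-B}$.

Let $\tilde\sigma$ be the rescaled polynomial on $[-B,B]$, extended by $0$ on the left and by $1$ on the right. Then $|\sigma-\tilde\sigma|\le2^{-B}$ on $\R$. Let $\tilde G$ be $G$ with $\sigma$ replaced by $\tilde\sigma$.

\textbf{Step 2: decoding.}
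With $\gamma=2^{-B}\|\alpha\|_1$ we have $\{G\ge\gamma\}\subset\{\tilde G\ge0\}\subset\{G\ge-\gamma\}$. So the network chosen for $C_S$ satisfies $d_{\mathrm H}(\{\tilde G\ge0\},C_S)\le\eps$. The points of $\Gamma$ are at least $10\eps$ apart, and therefore
\begin{equation}\label{eq:decode}
S=\{z\in\Gamma:\ \tilde G(x)\ge0\text{ for some }x\in\Ball(z,2\eps)\}.
\end{equation}

\textbf{Step 3: counting.}
Let $\vartheta\in\R^{(d+2)N}$ collect the parameters. Let $\mathcal P_1$ consist of the $2N$ polynomials $w_j^\top x+\theta_j\pm B$ in $(\vartheta,x)$. By Lemma~\ref{lem:fibre}, $\Sigma_{\mathcal P_1}$ takes $(2N)^{O(N)}$ values. Fix one value $\Sigma$. For fixed $\vartheta$ the polynomials are affine in $x$, so (F1) gives $|\Sigma|\le(20N)^d$.

On the sign class of $\mathcal P_1$ with sign vector $\omega$, the function $\tilde G$ is a polynomial $\tilde G_\omega(\vartheta,x)$ of degree $O(B^2)$. Put
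\[
\mathcal P_2=\mathcal P_1\cup\{\tilde G_\omega:\omega\in\Sigma\}\cup\{|x-z|^2-4\eps^2:z\in\Gamma\}.
\]
If $\Sigma_{\mathcal P_1}(\vartheta)=\Sigma$, then $\Sigma_{\mathcal P_2}(\vartheta)$ determines the right side of \eqref{eq:decode}. Apply Lemma~\ref{lem:fibre} to $\mathcal P_2$ and sum over $\Sigma$. At most $(NBn)^{O(N)}$ sets $S$ can occur. By \eqref{eq:count}, $N\log(Bn)\gtrsim\Lambda\log n$.
\end{proof}

Precision was needed only to replace $\sigma$ by a piecewise polynomial. For the usual piecewise linear activations it can be dropped.

\begin{corollary}\label{cor:relu}
Replace $\sigma$ by the threshold function, the hard sigmoid or the ReLU. The least width that suffices to $\eps$-approximate every target, with arbitrary real weights and no condition on precision, is $\Theta(\eps^{-d}/\log(1/\eps))$.
\end{corollary}

\begin{proof}
Take $M=n^d$. Lemma~\ref{lem:gate} holds for the threshold function, with $\xi=0$, and for the hard sigmoid, with $\xi$ uniform on $[-1,1]$. A hard sigmoid is a difference of two ReLUs. So Steps 1--3 of Theorem~\ref{thm:dense} give the upper bound. Steps 2 and 3 of the last proof, applied to the activation itself and its breakpoints, give the lower bound.
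\end{proof}

The same family shows that Theorem~\ref{thm:two} cannot be improved by adding a bounded number of layers.

\begin{theorem}\label{thm:deep}
Fix $A\ge1$. For some $C\in\Cl(M,\eps)$, every logistic MLP that satisfies \eqref{eq:margin}, has at most $A$ hidden layers, and has parameters bounded by $\eps^{-A}$, has at least $c(d,A)\Lambda$ nonzero parameters, where $c(d,A)>0$.
\end{theorem}

\begin{proof}
Constants here may depend on $A$. Suppose that $N\le n^d$ nonzero parameters suffice for every $C_S$. After units without outgoing weights are deleted, at most $N$ hidden units remain. So there are $n^{O(N)}$ choices of architecture and of positions for the nonzero parameters. For inputs in $K$, the output is $n^{O(1)}$-Lipschitz in the parameters. Rounding them to a suitable mesh $n^{-O(1)}$ therefore changes the output by less than $1/4$. The rounded network still determines $S$ through its values on $\Gamma$. There are $n^{O(N)}$ rounded networks, and \eqref{eq:count} gives the claim.
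\end{proof}

\section{Beyond Covering Numbers: Smooth Boundaries}\label{sec:smooth}

For a smooth boundary, fewer sites suffice if each of them carries a local equation of $\partial C$.

\begin{definition}
Fix $r_0\in(0,1)$, $L>0$ and $\beta\ge1$. Suppose that every $y\in\partial C$ is the origin of orthonormal coordinates $(x',t)\in\R^{d-1}\times\R$ in which
\[
C\cap\Ball(y,r_0)=\{t\le f_y(x')\}\cap\Ball(y,r_0).
\]
The target has \emph{$C^\beta$ boundary} if each $f_y$ has $C^\beta$ norm at most $L$ on $[-r_0,r_0]^{d-1}$. For integer $\beta$ we mean the $C^{\beta-1,1}$ norm. It has \emph{analytic boundary} if each $f_y$ extends holomorphically to the polydisc of radius $r_0$, with modulus at most $L$.
\end{definition}

In this section the constants, and the required smallness of $\eps$, may depend on $r_0$, $L$ and $\beta$.

\begin{theorem}\label{thm:smooth}
Every target with $C^\beta$ boundary is $\eps$-enclosed by a network of width $O(\eps^{-(d-1)/\beta})$. Every target with analytic boundary is $\eps$-enclosed by a network of width $O(\log^{d-1}(1/\eps))$.

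If $r_0$ is small enough and $L$ is large enough, the two classes contain targets for which every network with band $\eps$ has width $\gtrsim\eps^{-(d-1)/\beta}/\log(1/\eps)$ and $\gtrsim\log^{d-1}(1/\eps)$, respectively.
\end{theorem}

\begin{proof}
\textbf{Step 1: local equations.}
In the $C^\beta$ case let $h=c\,\eps^{1/\beta}$, with $c$ small, and let $k=\lceil\beta\rceil-1$. In the analytic case let $h=r_0/8$, and let $k$ be a large constant multiple of $\lceil\log(1/\eps)\rceil$. The Taylor polynomial $q_y$ of $f_y$ of degree $k$ then satisfies $|q_y-f_y|\le\eps/4$ for $|x'|\le2h$. Also $2h+\eps<r_0$.

Consider the polynomial $q_y(x')-t+\eps/2$ on $\Ball(y,2h)$. It is positive at points of $A^+=C$. It is negative at points of $A^-=\{x\in W:\dist(x,C)\ge\eps\}$. Indeed, such a point has $t\ge f_y(x')+\eps$, since otherwise lowering $t$ by less than $\eps$ would give a point of $C$.

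\textbf{Step 2: sites.}
Every point of $\R^d$ is within $h$ of the lattice $(2h/\sqrt d)\Z^d$. Let $Z$ be the set of lattice points within $3h$ of $\partial C$. The boundary is covered by $O(1)$ Lipschitz graphs, so $|Z|\lesssim h^{1-d}$. Let $V_z$ be the closed Voronoi cell of $z$ with respect to $Z$. We choose polynomials $p_z$ with
\begin{equation}\label{eq:local}
p_z>0\ \text{ on }A^+\cap V_z,\qquad p_z<0\ \text{ on }A^-\cap V_z.
\end{equation}
If $\dist(z,\partial C)>h$, then $V_z$ misses $\partial C$, because every boundary point has a site within $h$. Being convex, $V_z$ lies in $C$ or misses $C$. Take $p_z=1$ or $p_z=-1$ accordingly. Otherwise $|z-y|\le h$ for some $y\in\partial C$. All $2d$ lattice neighbours of $z$ are then sites, so $V_z\subset\Ball(z,h)\subset\Ball(y,2h)$. Take the polynomial of Step 1.

\textbf{Step 3: patchworking.}
Let $H_\kappa=\sum_{z\in Z}p_ze^{\kappa\ell_z}$ and $U=\max_z\ell_z$, with $\ell_z$ as in \eqref{eq:ell}. Fix $x\in A^+$. By \eqref{eq:local} there are $a>0$ and a bounded neighbourhood of $x$ on which $p_z\ge a$ for the sites nearest to $x$, and $\ell_z\le U-a$ for all other sites. On this neighbourhood $e^{-\kappa U}H_\kappa\ge a-e^{-\kappa a}\sum_z|p_z|$, which is positive for all large $\kappa$. The same argument applies to $A^-$. By compactness, we can fix $\kappa$ with $H_\kappa>0$ on $A^+$ and $H_\kappa<0$ on $A^-$.

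In each $p_z$, replace every local coordinate $s$ by $(e^{\mu s}-1)/\mu$. The result is a linear combination of at most $(k+1)^{d-1}+1$ exponentials of affine functions, and it tends to $p_z$ uniformly on $W$ as $\mu\to0$. Multiplying by $e^{\kappa\ell_z}$ does not change the number of terms. Next replace each exponential by one sigmoid, using \eqref{eq:tail}. Taking $\mu$ small and then $b$ large preserves the strict signs on the compact sets $A^\pm$. Lemma~\ref{lem:guard} now gives an enclosure of width $O(h^{1-d}(k+1)^{d-1})$. This proves both upper bounds.

\textbf{Step 4: perturbed balls.}
Take coordinates $x=(x',t)$ centred at the midpoint of $K$. For $g:\R^{d-1}\to\R$ put
\[
\Psi_g(x)=\tfrac1{16}+g(x')-|x|^2,\qquad C_g=\{\Psi_g\ge0\}.
\]
Assume $\|g\|\le c_0$, where the norm is the $C^\beta$ norm or, in the analytic case, the supremum of a holomorphic extension over $|\operatorname{Im}x_l|\le1$. For small $c_0$, the zero set of $\Psi_g$ is close to the sphere of radius $1/4$, and the radial derivative of $\Psi_g$ there is close to $-1/2$. The implicit function theorem, in its Lipschitz, H\"older or holomorphic form, shows that $C_g$ belongs to the class, with $r_0,L$ independent of $g$. Moreover $\Psi_g$ is $L_0$-Lipschitz on $K$, where $L_0=\sqrt d+1$.

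Let $I=[-b_0,b_0]^{d-1}$ with $b_0=1/(8\sqrt d)$. Suppose that $g(x')-\tilde g(x')\ge8L_0\eps$ for some $x'\in I$. Choose $t$ so that $\Psi_g+\Psi_{\tilde g}$ vanishes at $x=(x',t)$. Then $\Psi_g(x)=-\Psi_{\tilde g}(x)\ge4L_0\eps$, so $\Ball(x,3\eps)\subset C_g\setminus C_{\tilde g}$. A cell vertex within $\eps$ of $x$ is at distance at least $2\eps$ from both boundaries. Networks with band $\eps$ for $C_g$ and $C_{\tilde g}$ must classify it differently.

Now let $\mathcal G$ be a family of such functions that is $8L_0\eps$-separated in the supremum norm on $I$. If width $N\le n^d$ suffices for all $C_g$ with $g\in\mathcal G$, then Lemma~\ref{lem:grid} gives
\begin{equation}\label{eq:pack}
N\log n\gtrsim\log|\mathcal G|.
\end{equation}

\textbf{Step 5: packings.}
We use the standard packings of \cite{KT}. In the $C^\beta$ case, place $\asymp\eps^{-(d-1)/\beta}$ disjoint copies of a fixed smooth bump in $I$, with height $8L_0\eps$ and side $(c_1\eps)^{1/\beta}$. If $c_1$ is large, the sum of any subset of them has norm at most $c_0$. These sums give $\log|\mathcal G|\gtrsim\eps^{-(d-1)/\beta}$.

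In the analytic case let $m=\lfloor c_2\log(1/\eps)\rfloor$, and take
\[
g(x')=\eps^{3/4}\sum_{v\in\{0,\dots,m\}^{d-1}}a_v\prod_{l=1}^{d-1}\cos(\pi v_lx_l/b_0),\qquad a_v\in\Z\cap[0,\eps^{-1/4}].
\]
The norm is at most $\eps^{1/2}(m+1)^{d-1}e^{\pi m(d-1)/b_0}$, which is below $c_0$ when $c_2$ and $\eps$ are small. Comparing Fourier coefficients shows that two distinct such functions differ by at least $2^{1-d}\eps^{3/4}\ge8L_0\eps$ somewhere on $I$. So $\log|\mathcal G|\gtrsim\log^d(1/\eps)$. Both lower bounds now follow from \eqref{eq:pack}.
\end{proof}

\section{Conclusions}\label{sec:conc}

Hausdorff approximation of compact sets, with pointwise agreement away from a thin band, needs only the single hidden layer of \eqref{eq:net}. At polynomial precision its optimal width is $\Theta(\Lambda(M,\eps))$ for every covering number $M$ of the boundary. In the worst case this is a logarithmic factor below the width given by ball covers or by the known rates for shallow approximation of functions. For small or smooth boundaries the saving over function approximation is larger.

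\paragraph{Limitations.}
For the logistic function, the lower bound for Hausdorff approximation alone is proved only under the precision condition of Definition~\ref{def:guar}. The decision set of Theorem~\ref{thm:dense} may be fragmented inside its band and need not contain $C$. For enclosures with one hidden layer, our bounds differ by a factor of at most $O(\log(1/\eps))$ when $M=\eps^{-d+o(1)}$ and for $C^\beta$ boundaries. The margin guaranteed in Theorem~\ref{thm:enclose} is exponentially small, and we give no weight bounds in Theorem~\ref{thm:smooth}. We have not studied training from these networks.

\paragraph{Future work.}
Two questions remain. Can one hidden layer of width $o(\eps^{-d})$ enclose every compact set? Does the bound $\eps^{-d}/\log(1/\eps)$ remain optimal for logistic networks evaluated exactly, as it does for the activations of Corollary~\ref{cor:relu}?

\end{document}
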